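# Impossibility of Hierarchical Language Recognition and Generation by Softmax Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no causal softmax Transformer without positional encoding recognizes or generates the Dyck language with two bracket types at all lengths. The result allows any depth, any width, real weights, exact arithmetic, a starting token, and layer normalization without a stabilizing constant. No output margin is assumed. A model that accepts every well-nested string must also accept a well-nested string into which `( ] [ )` has been inserted. The main tool is a pumping theorem: along a periodic input, every activation either vanishes eventually or is asymptotic to a constant times a product of powers of $n,\log n,\log\log n,\dots$.

## 1 Introduction

Natural and programming languages contain nested structures, and $\mathtt{Dyck}_k$, the language of well-nested strings over $k$ bracket types, is their standard model. Hahn (2020) showed that Lipschitz softmax Transformers cannot process parity or $\mathtt{Dyck}_2$ with a constant margin. For parity, Chiang and Cholak (2022) showed that this obstacle disappears in exact arithmetic: a vanishing margin suffices, and layer normalization can amplify it. Yao et al. (2021) generated $\mathtt{Dyck}_k$ using an unbounded positional encoding.

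Hayakawa and Sato (2024) then removed the positional encoding. Their networks recover position and depth from causal masking, a starting token and layer normalization, and attend to the matching bracket. Their theorems are stated for one network and all lengths. The proofs, however, need attention weight above $2/3$ on a single token, while a fixed network has bounded scores and hence weights $O(1/n)$. The constants in the construction must therefore depend on a length bound. This leaves the following question:

> Can one softmax Transformer without positional encoding process $\mathtt{Dyck}_2$ at every length, by any mechanism?

We show that it cannot. Table 1 compares this result with earlier lower bounds.

| Work | Layers | Arithmetic | Margin assumed | Positional encoding | Hard task |
|---|---|---|---|---|---|
| Hahn (2020) | any | exact, Lipschitz layers | yes | bounded | parity, $\mathtt{Dyck}_2$ |
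| Kozachinskiy et al. (2025) | 1 | exact | no | any | composition |
| Chen et al. (2025) | any | $n^{o(1)}$ bits | no | any | composition |
| Dooley et al. (2026), Pasten et al. (2026) | any | exact | no | any | found by counting or diagonalization |
| This paper | any | exact | no | none or periodic | $\mathtt{Dyck}_2$ |

*Table 1: Lower bounds for softmax Transformers.*

We make three contributions.

1. We prove that recognition of $\mathtt{Dyck}_k$ is impossible for every $k\ge2$. The result extends to periodic positional encodings and to JSON.
2. We prove that generation is impossible, even in the weak sense of ranking the correct closing bracket above a wrong one.
3. We prove a pumping theorem for Transformers in exact arithmetic. It implies that every unary language they recognize is finite or cofinite.

## 2 Related Work

Bhattamishra et al. (2020) and Yang and Chiang (2024) constructed softmax Transformers for languages defined by counting. Yang et al. (2024) simulated hard attention using unbounded encodings or a length-dependent temperature. On the negative side, Pasten et al. (2025) proved a continuity theorem for causal models, which limits prediction with a margin. Li and Cotterell (2025) characterized fixed-precision models. For exact multi-layer models, Dooley et al. (2026) bounded the VC dimension, and Pasten et al. (2026) deduced that some computable language is not recognized. These two results allow arbitrary encodings but do not decide any familiar language.

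Our proofs adapt several earlier ideas. Freezing comparisons one layer at a time is a method from lower bounds for counting logics (Yang et al., 2025). Popping a symbol and pushing it back is the hard pattern for streaming algorithms (Magniez et al., 2014). The analysis in Appendix B follows Ilyashenko's (1991) use of quadratic domains and of holomorphic functions with exponentially small jumps. Speissegger (2018) built a related quasianalytic field with iterated logarithms. We need closure under discrete summation with parameters, so we give a self-contained construction.

## 3 Preliminaries

### 3.1 Dyck languages

The open brackets of $\mathtt{Dyck}_2$ are $a,b$, and the closed brackets are $\bar a,\bar b$. The language is generated by $X\to\varepsilon\mid aX\bar aX\mid bX\bar bX$. We call its strings *loops* and their prefixes *walks*.

The *stack* of a walk is its string of unmatched open brackets. A walk thus moves in the tree $\{a,b\}^*$, starting at the root, and each letter traverses a directed edge. For a stack $y$, we write $\bar y$ for the string of closed brackets that empties it.

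### 3.2 Transformer architecture

**Definition 1 (Transformer without positional encoding).** A Transformer embeds each token as a real vector and then applies finitely many operations, each to the results of earlier ones. The operations are:

- position-wise affine maps, sums and entrywise products;
- ReLU, GELU and SiLU;
- layer normalization and RMS layer normalization with any stabilizer $\epsilon\ge0$, returning a fixed vector if the denominator is zero;
- causal softmax attention, $\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}\mathbf v_j\big/\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}$.

The weights are real numbers independent of the input length, and arithmetic is exact.

This covers multiple heads, Pre-LN, Post-LN, QK normalization, gated feed-forward layers, and the architecture of Hayakawa and Sato (2024). "Transformer" has this meaning unless an encoding is mentioned.

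### 3.3 Language recognition and generation

An *output* is a real affine function of the final vector at the last position. A Transformer *accepts* $w$ if a designated output is positive on `<bos>` $w$ `<eos>`. It *recognizes* the set of strings that it accepts.

For generation, one output per token serves as a logit on `<bos>` $w$. The $\mathtt{Dyck}_k$ generation process of Hayakawa and Sato (2024) has a parameter $q\in(0,1)$. When the stack is nonempty, it gives probability $1-q$ to the matching closed bracket and $0$ to the other closed brackets. We assume that both $a$ and $b$ have positive probability. Generation requires approximating this process in total variation, arbitrarily well, on all prefixes of positive probability.

## 4 Theoretical Results

**Theorem 1 (Impossibility of $\mathtt{Dyck}_k$ recognition).** *If a Transformer accepts every string of $\mathtt{Dyck}_2$, then it accepts $u\,a\bar b b\bar a\,v$ for some $u,v$ with $uv\in\mathtt{Dyck}_2$. Hence no Transformer recognizes $\mathtt{Dyck}_k$ for any $k\ge2$.*

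*Proof sketch.* A Transformer makes finitely many sign tests at each position.

- **First step.** We prepend powers of loops, with exponents on widely separated scales. Afterwards, on a suitable subtree of stacks, the leading term of each test depends only on the current edge.
- **Second step.** At the same time we build a deep stack, at whose top these leading terms depend only on the current letter.
- **Third step.** At the top we insert $w_n=ab^n\bar b b\bar b^n\bar a$, and then empty the stack. The string $w_n$ is a loop for $n\ge1$, and $w_0=a\bar b b\bar a$. Every asymptotic coefficient that could reveal the insertion is a polynomial in $n$. It vanishes for $n\ge1$, so it vanishes for $n=0$. Quasianalyticity turns this into an exact identity.

The full proof is in Appendix E. ∎

**Theorem 2 (Impossibility of $\mathtt{Dyck}_k$ generation).** *For every Transformer and every choice of logits, there is a walk $u$ such that, after one of $u\,a\,a\bar a$ and $u\,b\,a\bar a$, the matching closed bracket has no higher probability than the other one. On this prefix the total variation distance from the generation process is at least $(1-q)/2$.*

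*Proof sketch.* Pumping makes the outcome of each test depend only on the last letter, and the two prefixes end alike. The full proof is in Appendix D. ∎

Both proofs must exclude activations that are nonzero but smaller than every power of $1/n$. Such quantities are invisible to asymptotic expansions, yet layer normalization could amplify them. The next theorem is the simplest form of the statement that excludes them.

**Theorem 3 (Pumping).** *Fix a Transformer, an output, and strings $u,x,v$ with $x$ nonempty. As $n\to\infty$, the output on $ux^nv$ is either eventually zero or asymptotic to*
$$c\,n^{\nu_0}(\log n)^{\nu_1}(\log\log n)^{\nu_2}\cdots,$$
*where $c\ne0$, the exponents are rational, and finitely many are nonzero. In particular, every recognized unary language is finite or cofinite.*

*Proof.* See Appendix C. ∎

**Corollary 1 (Encoded brackets).** *Let $\alpha,\beta$ be strings, and let $\psi$ be a homomorphism sending the four brackets to nonempty strings. If a Transformer accepts $\alpha\psi(w)\beta$ for every loop $w$, then it accepts $\alpha\psi(ua\bar b b\bar av)\beta$ for some loop $uv$. Consequently, no Transformer recognizes JSON at the character level, and none recognizes $\mathtt{Dyck}_2$ even with a periodic absolute or rotary positional encoding.*

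*Proof.* See Appendix E.3. ∎

## 5 Discussion

### 5.1 The boundary of the result

$\mathtt{Dyck}_1$, $\mathtt{Shuffle\text{-}Dyck}_k$ and the bounded-depth Dyck languages can all be defined by comparing prefix counts. For bounded depth, one uses a counter for each level and type. Yang and Chiang (2024) compile such definitions into fixed softmax Transformers. The obstacle is therefore the combination of two bracket types and unbounded nesting.

Theorems 1 and 2 of Hayakawa and Sato (2024) cannot hold for a single network at all lengths, wherever the normalization is placed. Our results do not conflict with their construction when its constants depend on a length bound.

### 5.2 The obstacle is not memory

Consider inputs $y\,\overline{y'}$, where $y,y'$ are stacks of equal length. Give a bracket at level $d$ the score $\kappa_d=d/\sqrt{1+d^2}$. Use the value $1$ for $b$, $-1$ for $\bar b$, and $0$ otherwise. The attention output is a positive multiple of $\sum_d\epsilon_de^{\kappa_d}$, where $\epsilon_d\in\{-1,0,1\}$ vanishes exactly when $y$ and $y'$ agree at level $d$. By the Lindemann–Weierstrass theorem, the output is zero exactly when $y=y'$. One exact head thus retains a whole stack, so a bound on stored bits cannot prove Theorem 1.

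## 6 Conclusion

Causal masking and a starting token let a Transformer compute position and depth. They do not let one fixed softmax Transformer match two kinds of brackets at all lengths, whatever its size and even in exact arithmetic.

### Limitations

The proof gives no bound on the length of the first error. It does not cover aperiodic encodings, length-dependent temperatures, hard attention, rounding, or chain of thought.

## A Detailed Preliminaries

### A.1 Programs

Put $\rho(z)=z^{-1/2}$ for $z>0$ and $\rho(z)=0$ for $z\le0$.

A *program* is a finite list of *gates*. On each nonempty string, the value of a gate is an entire function of finitely many complex parameters $p$. A gate without parameters is *scalar*. Each gate is one of the following:

1. an *input*, determined by the last letter;
2. the sum or product of two earlier gates;
3. an *accumulator*, which sums an earlier gate over all nonempty prefixes;
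4. a *root* $\rho(h)$, where $h$ is an earlier real-valued scalar gate, called a *test*;
5. a *substitution*, which replaces a parameter of an earlier gate by an earlier root that is bounded over all strings.

**Lemma 1.** *Fix a Transformer, an output, strings $\alpha,\beta$ and a nonerasing homomorphism $\psi$. The output on $\alpha\psi(w)\beta$ is a scalar gate of a program reading $w$.*

*Proof.* First let $\alpha,\beta$ be empty and $\psi$ the identity, with `<bos>` and `<eos>` treated as letters. Every operation of Definition 1 preserves boundedness, so all activations are bounded. If $|h|<B$, then $h+B+1=\rho(\rho(h+B+1)^4)$ is a bounded root. After translating parameters in the input gates, we may therefore substitute any activation.

This gives $e^h$ and GELU, which are entire. We also have $\mathrm{ReLU}(h)=h^2\rho(h)^2$, $\ \mathbf 1[h>0]=h\rho(h)^2$, and $1/h=\rho(h)^2$ for $h>0$. These give SiLU and the normalizations. For attention, start with $e^{\langle p,p'\rangle}$, substitute the key for $p'$, multiply by the value, accumulate, and substitute the query for $p$. The denominator is obtained in the same way.

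For the general case, pad the strings $\psi(\sigma)\beta$ to a common length $L$. For each gate $g$ and $1\le i\le L$, let $g^{(i)}(w\sigma)$ be the value of $g$ on $\alpha\psi(w)$ followed by the first $i$ letters of the padded string for $\sigma$. These copies obey the original rules, except at accumulators. If $g$ accumulates $f$, put $f^*=\sum_{i}\mathbf 1[i\le|\psi(\sigma)|]f^{(i)}$. Then $g^{(i)}$ is the accumulator of $f^*$, minus $f^*$, plus the constant $g(\alpha)$, plus $\sum_{i'\le i}f^{(i')}$. ∎

### A.2 Series

Let $\mathfrak M$ be a divisible totally ordered abelian group, written multiplicatively. A subset is *well based* if it contains no infinite strictly increasing sequence. A *series over $\mathfrak M$* is a formal sum $H=\sum c_{\mathfrak m}\mathfrak m$ with well-based support. We write $[\mathfrak m]H=c_{\mathfrak m}$. The *leading term* is the term with the largest monomial; that of $0$ is $0$. The part below $\mathfrak m$ is $H_{\prec\mathfrak m}$.

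We use Neumann's (1949) lemma. The product of two well-based sets is well based, and so is the monoid generated by a well-based set of monomials $\prec1$. In both cases each element has finitely many factorizations.

Hence series can be multiplied, and a series $E$ supported below $1$ can be inserted into a power series. For $F$ with entire coefficients and $H=c+E$, define
$$F(H)=\sum_{l\ge0}(\partial_p^lF)(c)\,E^l/l!.\tag{1}$$
The binomial theorem gives, for $E'$ supported below $1$,
$$F(H+E')=\sum_{l\ge0}(\partial_p^lF)(H)\,E'^l/l!.\tag{2}$$

Products $\mathfrak M\times\mathfrak N$ are ordered lexicographically. For a series over this product and $\mathfrak m\in\mathfrak M$, the coefficient $[\mathfrak m]H$ is a series over $\mathfrak N$. Finally, $\mathfrak L$ is the group of monomials $n^{\nu_0}(\log n)^{\nu_1}\cdots$ of Theorem 3, ordered by growth.

## B A Quasianalytic Class Closed under Summation

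We consider functions $f(n,p)$ that, for each bound on $p$, are holomorphic near some real ray $n\ge J$. Two functions are identified if they agree for large $n$.

**Proposition 1.** *There are a class $\mathcal K$ of such functions and a map $T$ from $\mathcal K$ to series over $\mathfrak L$ with entire coefficients, with the following properties.*

- *(a) $\mathcal K$ is an algebra, contains $n$ and the entire functions of $p$, and is closed under $\partial_p$. The map $T$ is a homomorphism that fixes these functions and commutes with $\partial_p$.*
- *(b) If $f\ne0$ is scalar, then $Tf\ne0$ and $f$ is asymptotic to the leading term of $Tf$. Every branch of a rational power of $f$ lies in $\mathcal K$.*
- *(c) If $h$ is scalar and bounded, then substituting $h$ for a parameter of $f$ gives an element of $\mathcal K$ with expansion $(Tf)(Th)$.*
- *(d) Every $f\in\mathcal K$ equals $y(n+1,p)-y(n,p)$ for some $y\in\mathcal K$.*

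The functions and coefficients may be complex. We never need closure under complex conjugation.

### B.1 Definition of the class

Put $\gamma(\eta)=\frac12\sqrt{-\eta}$ for $\eta\le0$ and $\gamma(\eta)=-2\eta$ for $\eta\ge0$. For $R\ge1$ let
$$M_R=\{\xi+i\eta:\ \xi>R+\gamma(\eta)\}.$$
This domain is simply connected and is stable under translation upward and to the right. It lies in $\{|z|>R/3,\ -\pi/2<\arg z<7\pi/8\}$ and contains $\{|z|\ge10R,\ -\pi/3\le\arg z\le4\pi/5\}$. It also contains the disc of radius $1/2$ about each point of $M_{R+2}$.

On *sheet* $j\in\mathbb Z$ we use the coordinates
$$t=\operatorname{Log}z+i\pi j,\qquad n=e^t=(-1)^jz,\qquad n^\nu=e^{\nu t}.$$
A statement holds *far out* if, for some $R$, it holds for all $j$ and all $z\in M_{R\exp\sqrt{|j|}}$, with constants independent of $j$. At such points $\operatorname{Re}t>\log(R/3)+\sqrt{|j|}$ and $\gamma(\operatorname{Im}t)\le\sqrt{|j|}+1$. Therefore
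$$\text{far out, } t \text{ lies in any prescribed } M_{R'}, \text{ and } |t|=O(\log^2|z|).\tag{3}$$

Let $\mathcal K_0$ consist of the entire functions of $p$. A function lies in $\mathcal K_{r+1}$ if it is the member $f_0$ of a family $(f_j)_{j\in\mathbb Z}$ that is holomorphic far out and satisfies two conditions.

**(K1)** For some $0<\delta<\pi/20$, far out in the sector $|\arg z-3\pi/4|<\delta$,
$$f_j(z)-f_{j+1}(-z)=O(e^{-\delta|z|}).$$
The two points compared here have the same coordinate $t$.

**(K2)** There are $f^{[\nu]}\in\mathcal K_r$, indexed by rationals that are bounded above and have a common denominator, such that for every $N$, far out,
$$f_j(z)=\sum_{\nu\ge-N}n^\nu f^{[\nu]}(t)+O(|z|^{-N}).$$

These conditions are imposed for each bound on $p$. All constants, including $R$ and $\delta$, may depend on that bound, and those in (K2) may depend on $N$.

By induction, each element of $\mathcal K_r$ is holomorphic and polynomially bounded on some $M_R$. By (3), the terms $f^{[\nu]}(t)$ are then defined far out and bounded by powers of $\log|z|$. Induction also shows that $\mathcal K_r\subseteq\mathcal K_{r+1}$ and that each $\mathcal K_r$ is an algebra. Cauchy's estimates give closure under $\partial_p$ and $d/dn$, with termwise differentiation in (K2). Put $\mathcal K=\bigcup_r\mathcal K_r$.

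### B.2 Quasianalyticity

**Lemma 2.** *If all coefficients $f^{[\nu]}$ vanish, then $f=0$.*

*Proof.* Fix $p$. Put $\varphi(t)=t-\sqrt t$ and $Q_\beta=\{t:\operatorname{Re}t>0,\ \operatorname{Re}\varphi(t)>\beta\}$. On $Q_\beta$ we have $\operatorname{Re}t>\beta+\sqrt{|t|/2}$. So for large $\beta_0$, the points of $Q_{\beta_0}$ in the strip
$$|\operatorname{Im}t-\pi j-\pi/4|\le\pi/2+\delta/2$$
are far out on sheet $j$.

Glue the $f_j$ by a smooth periodic partition of unity in $\operatorname{Im}t$. This gives a bounded smooth function $F$ on $Q_{\beta_0}$. By (K1), $|\bar\partial F|\le C\exp(-\delta e^{\operatorname{Re}t})$. By (K2), for each $N$ we have $F=O(e^{-N\operatorname{Re}t})$ on some $Q_{\beta_N}$.

For $\beta>\beta_0$ put $\Lambda=\delta e^\beta/2$ and $G=Fe^{\Lambda(\varphi-\beta)}$. The function $G$ is bounded on $Q_\beta$: take $N\ge\Lambda$, use the decay of $F$ on $Q_{\beta_N}$, and use $\operatorname{Re}\varphi\le\beta_N$ elsewhere. On $\partial Q_\beta$ we have $|G|=|F|$. Since $e^\beta(\operatorname{Re}t-\beta)\le e^{\operatorname{Re}t}$,
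$$|\bar\partial G|\le C\exp(-\tfrac\delta2e^{\operatorname{Re}t}).$$
The right side is bounded and integrable on $Q_{\beta_0}$, where $|t|\le2(\operatorname{Re}t)^2$. Hence the Cauchy transform $U$ of $\mathbf 1_{Q_\beta}\bar\partial G$ is continuous and bounded independently of $\beta$. The function $G-U$ is bounded and holomorphic on $Q_\beta$. The maximum principle for bounded functions gives $|G|\le C'$ there, with $C'$ independent of $\beta$.

For $t$ in the strip of sheet $0$, choose $\beta=\operatorname{Re}\varphi(t)-1$. We get $|F(t)|\le C'e^{-\Lambda}$, where $\Lambda=|z|^{1-o(1)}$. By (K1), it follows that $f_0=O(\exp(-|z|^\theta))$ for every $\theta<1$, on a sector of opening $\pi+\delta$.

Choose $\theta$ with $\theta(\pi+\delta)>\pi$. In the variable $\zeta=(e^{-i\pi/4}z)^\theta$, the function $f_0$ is holomorphic and $O(e^{-|\zeta|})$ on a closed right half-plane. Such a function is zero, because the logarithm of the modulus of a nonzero bounded holomorphic function is Poisson integrable on the boundary. ∎

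### B.3 Proof of (a), (b) and (c)

We argue by induction on $r$, the case $\mathcal K_0$ being clear. Suppose that a scalar family for $\mathcal K_{r+1}$ has a nonzero coefficient, and let $\nu$ be the largest such index. By induction $1/f^{[\nu]}\in\mathcal K_r$, so
$$f_j=n^\nu f^{[\nu]}(t)(1+\varepsilon_j),\tag{4}$$
where $(\varepsilon_j)$ satisfies (K1) and (K2) with negative exponents only. In particular, $|\varepsilon_j|<1/2$ far out, and $f_0\ne0$.

Applying this to differences, at each fixed $p$, shows that $f$ determines its coefficients. We can thus define $Tf=\sum_\nu n^\nu(Tf^{[\nu]})(\log n)$, with $T$ the identity on $\mathcal K_0$. This gives (a).

If $f\ne0$, Lemma 2 shows that (4) applies, and the asymptotic claim follows by induction. For rational $\alpha$, the family $n^{\alpha\nu}f^{[\nu]}(t)^\alpha(1+\varepsilon_j)^\alpha$ satisfies (K1), and the binomial series gives (K2). So $f^\alpha\in\mathcal K_{r+1}$, which proves (b).

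For (c), let $h\in\mathcal K_{r+1}$ be bounded on the real ray. By (4), $h_j=h^{[0]}(t)+\varepsilon_j$, where $\varepsilon_j$ has negative exponents only and $h^{[0]}$ is bounded on the real ray. By induction $h^{[0]}$ is bounded on some $M_R$, so $h_j$ is bounded far out.

The family $f_j(z,h_j(z))$ satisfies (K1) because $\partial_pf_j$ is polynomially bounded. Taylor expansion about $h^{[0]}(t)$ gives (K2). The coefficients are finite sums of products of coefficients of $\varepsilon_j$ with the functions $(\partial_p^lf^{[\nu]})(t,h^{[0]}(t))$, which lie in $\mathcal K_r$ by induction. The formula for the expansion follows by induction and (2).

### B.4 Proof of (d)

Let $\Delta y(n)=y(n+1)-y(n)$. For $f\in\mathcal K_r$ we prove two statements:

- if $D=d/dn-\lambda$ with real $\lambda\ne0$, then $Dy=f$ has a solution in $\mathcal K_r$;
- if $D=d/dn$ or $D=\Delta$, then $Dy=f$ has a solution in $\mathcal K_{r+1}$.

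We establish the first for all $r$, and then the second by induction on $r$. For $r=0$ take $y=-f/\lambda$ or $y=nf$. Let $r\ge1$.

**Formal solution.** In the first case, $D(n^\nu u(t))$ equals $-\lambda n^\nu u$ plus lower powers of $n$. Solving in decreasing order of $\nu$ gives a formal solution with coefficients in $\mathcal K_{r-1}$.

In the second case, $D(n^{\nu+1}u(t))$ equals $n^\nu(u'+(\nu+1)u)$ plus lower powers; for $\Delta$ this is Taylor's formula. At each order we must solve $u'+(\nu+1)u=g$. The first statement handles $\nu\ne-1$ without raising the level. The single order $\nu=-1$ has $g\in\mathcal K_{r-1}$ and is handled by induction. So all coefficients lie in $\mathcal K_r$.

In either case, let $y^N$ be the formal solution truncated to exponents at least $-N$, where $N\ge4$. Then $\varrho=f_j-Dy^N=O(|z|^{-N})$ far out.

**Correction on each sheet.** Up to the sign of $\varrho$, the equation $Du=\varrho$ on sheet $j$ has one of three forms:
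$$u(z+1)-u(z)=\varrho,\qquad u(z-1)-u(z)=\varrho,\qquad u'-\mu u=\varrho\quad(\mu\in\mathbb R).$$
We use the respective solutions
$$-\sum_{l\ge0}\varrho(z+l),\qquad\sum_{l\ge1}\varrho(z+l),\qquad\int_\infty^ze^{\mu(z-\zeta)}\varrho(\zeta)\,d\zeta.$$
For $\mu\ge0$, the path is the horizontal ray to the right of $z$. For $\mu<0$, it rises vertically from $z$ until it is in the closed upper half-plane, and then follows the direction $-1+i$.

The paths stay in the domain, and the exponential has modulus at most $1$ on them. Cauchy's theorem shows that the integral is a holomorphic solution. On each ray with initial point $z_0$ we have $|\zeta|\ge c(|z_0|+|\zeta-z_0|)$. The vertical segment has length at most $|z|$, and on it $|\zeta|\ge\operatorname{Re}z\ge c\sqrt{|z|}$. In all cases $u=O(|z|^{1-N/2})$, uniformly in $j$.

A homogeneous solution is either $1$-periodic or a multiple of $e^{\mu z}$. If it tends to zero at infinity in $M_R$, it is zero. Hence $y_j=y^N+u$ does not depend on $N$, or on the bound for $p$, far out. It solves $Dy_j=f_j$ and satisfies (K2).

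**Jumps.** In the sector of (K1), put $d(z)=y_j(z)-y_{j+1}(-z)$. The terms $y^4$ cancel, so $d=O(1/|z|)$. Also $Dd=O(e^{-\delta|z|})$, and $\operatorname{Re}z\le-|z|/2$ in this sector.

Suppose that $d'-\mu d=O(e^{-\delta|z|})$. If $\mu\le0$, integrate radially from infinity. If $\mu>0$, integrate radially from $z/2$, which contributes the boundary term $e^{\mu z/2}d(z/2)$. The kernel has modulus at most $1$ in both cases, so $d$ is exponentially small.

Suppose instead that $d(z+1)-d(z)=O(e^{-\delta|z|})$, and let $|\arg z-3\pi/4|<\delta/2$. Take the rectangle centered at $z$ with width $1$ and height $\delta|z|/5$. Then
$$d'(z)=\frac1{2\pi i}\oint d(\zeta)\,\frac{\pi^2}{\sin^2\pi(\zeta-z)}\,d\zeta.$$
The kernel is exponentially small on the horizontal sides. It is $1$-periodic and bounded on the vertical sides, whose contributions combine into an integral of $d(\zeta+1)-d(\zeta)$. So $d'$ is exponentially small. Integrating from infinity shows the same for $d$.

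All bounds are uniform in $j$. Thus (K1) holds with a smaller $\delta$, and Proposition 1 is proved. ∎

## C Proof of Theorem 3

We prove a stronger statement that can be iterated.

### C.1 States and extensions

A *state* $S$ over $\mathfrak M$ gives each accumulator an initial value, which is a series over $\mathfrak M$ with entire coefficients. We run the program from $S$, and write $g(Sw)$ for the value of $g$ after a nonempty string $w$. Substitution is defined by (1). If $H$ has a positive leading coefficient, then $\rho(H)$ is the series $H^{-1/2}$ with positive leading coefficient. Otherwise $\rho(H)=0$.

A state is *admissible* if there is a constant $B$ such that, on every string:

- every nonzero test has a real leading coefficient;
- every substituted root is supported on monomials $\preceq1$, and its coefficient of $1$ has modulus at most $B$.

The zero state over the trivial group is admissible and gives the ordinary computation. If $S$ is admissible, so is the state $Sw$ reached after $w$.

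Fix a group $\mathfrak M_0$, and consider states over $\mathfrak M_0$ or over a product $\mathfrak M_0\times\mathfrak N$. For a root $g$ and $\mathfrak m\in\mathfrak M_0$, let $g_{\mathfrak m}=[\mathfrak m]g$ if $\mathfrak m$ is the largest element of $\mathfrak M_0$ with a nonzero coefficient. Let $g_{\mathfrak m}=0$ otherwise.

An *extension* of the program appends finitely many inputs, sums, products, accumulators and gates $g_{\mathfrak m}$. It may also substitute $g_1$, where $g$ is a root that the program already substitutes. It adds no roots, and it does not affect admissibility.

### C.2 Pumping

**Lemma 3.** *Let $S$ be admissible over $\mathfrak M$, and let $x$ be nonempty. There is an admissible state $Sx^\infty$ over $\mathfrak M\times\mathfrak L$ with the following property. For each nonempty $y$ there is an integer $J$ such that, for every gate $g$ and every $\mathfrak m\in\mathfrak M$, some $G_{\mathfrak m}\in\mathcal K$ satisfies*
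$$[\mathfrak m]g(Sx^ny)=G_{\mathfrak m}(n)\quad(n\ge J),\qquad[\mathfrak m]g(Sx^\infty y)=TG_{\mathfrak m}.$$
*Each $G_{\mathfrak m}$ is holomorphic near $[J,\infty)$ for all $p$. The same holds for every extension, with the same $J$.*

*Proof.* We use induction along the list of gates, treating all nonempty prefixes of $x$ and of $y$ together. We also maintain that $\sum G_{\mathfrak m}\mathfrak m$ has well-based support. Inputs, sums and products are covered by Proposition 1(a).

*Accumulators.* For each $\mathfrak m$, Proposition 1(d) gives $U_{\mathfrak m}\in\mathcal K$ such that $U_{\mathfrak m}(n+1)-U_{\mathfrak m}(n)$ is the contribution of the next copy of $x$. Take $U_{\mathfrak m}=0$ if that contribution is zero. The recurrence continues $U_{\mathfrak m}$ holomorphically leftward to all of $[J,\infty)$.

Add an entire function of $p$ so that $U_{\mathfrak m}(J)$ is the true coefficient in $Sx^J$. Then $U_{\mathfrak m}(n)$ is the true coefficient in $Sx^n$ for all $n\ge J$. Define the accumulator of $Sx^\infty$ to be $\sum\mathfrak m\,TU_{\mathfrak m}$. This does not depend on $y$, since by Proposition 1(b) an element of $\mathcal K$ is determined by its values at large integers. Adding the finitely many remaining summands proves the claim.

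*Substitutions.* Let $\sum H_{\mathfrak m}\mathfrak m$ describe the substituted gate. Admissibility and Proposition 1(b) give $H_{\mathfrak m}=0$ for $\mathfrak m\succ1$. They also show that $H_1$ converges to a limit of modulus at most $B$. Expand about $H_1(n)$ by (1), and apply Proposition 1(c) and (2). This proves the claim and the second admissibility condition.

*Roots.* Let $\sum H_{\mathfrak m}\mathfrak m$ describe the test. A coefficient that is zero in $\mathcal K$ vanishes on all of $[J,\infty)$ by analyticity. If all coefficients are zero, the root is zero.

Otherwise let $c$ be the leading coefficient, and increase $J$ so that $c$ has no zero on $[J,\infty)$. By admissibility, $c(n)$ is real at the integers $n\ge J$. So the leading coefficient of $Tc$ is real, which is the first admissibility condition. Increase $J$ again so that $\operatorname{Re}c$ has the sign of this coefficient throughout $[J,\infty)$. If the sign is negative, the root is zero. If it is positive, use $c^{-1/2}\in\mathcal K$ and the binomial series.

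*Extensions.* For $n\ge J$, each root is identically zero or has a fixed leading monomial. Hence each $g_{\mathfrak m}$ is a fixed subseries of $g$. The value of $J$ increases only at roots, and an extension adds none. ∎

To prove Theorem 3, use Lemma 1, let $S$ be the ordinary state after $u$, and take $y=xv$. Lemma 3 and Proposition 1(b) give the asymptotics. In particular, the sign of the output is eventually constant, which proves the statement about unary languages. ∎

### C.3 Several scales

For $s=x_1^\infty\cdots x_r^\infty$ and $\mathbf m\in\mathbb N^r$, put $s(\mathbf m)=x_1^{m_1}\cdots x_r^{m_r}$.

A set $A\subseteq\mathbb N^r$ is *large* if, for all but finitely many $m_r$, its section in $\mathbb N^{r-1}$ is large. For $r=0$, large means nonempty. Large sets are nonempty and closed under finite intersection. "For almost all $\mathbf m$" means on a large set; informally, $m_1\gg\dots\gg m_r\gg1$. A *germ* is a function of $\mathbf m$ up to equality on a large set.

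**Lemma 4.** *Fix an admissible $S$ over $\mathfrak M$, an expression $s$ as above, and a nonempty $y$. There is one large set $A$ with the following property. For any scalar gate $g$ of any extension and any $\mathfrak m\in\mathfrak M$, put*
$$\phi(\mathbf m)=[\mathfrak m]g(S\,s(\mathbf m)\,y),\qquad\Phi=[\mathfrak m]g(Ssy).$$

- *(a) If $\Phi=0$, then $\phi$ vanishes on all of $A$.*
- *(b) If $\Phi\ne0$, then $\phi(\mathbf m)\ne0$ for almost all $\mathbf m$.*
- *(c) The germ of $\phi$ alone determines $\Phi$.*

*Proof.* The case $r=0$ is clear. Write $s=s'x_r^\infty$ and apply Lemma 3 to the state $Ss'$. The coefficients of $\Phi_n=[\mathfrak m]g(Ss'x_r^ny)$ are elements of $\mathcal K$. They are analytic on a ray $[J,\infty)$ that is independent of $g$ and $\mathfrak m$, and their expansions form $\Phi$.

By Proposition 1(b), if $\Phi=0$ then $\Phi_n=0$ for every $n\ge J$. If $\Phi\ne0$, then $\Phi_n\ne0$ for all large $n$. The $\Phi_n$ with $n$ large determine $\Phi$. Now apply the induction hypothesis to $s'$ and each string $x_r^ny$. ∎

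We will use the following consequence.

**(L)** The series $g(S\,s(\mathbf m)\,y)$ is zero for almost all $\mathbf m$, or has one fixed leading monomial for almost all $\mathbf m$. The germ of its leading term determines the leading term of $g(Ssy)$.

## D Proof of Theorem 2

### D.1 Iterated sums

Fix an admissible state $S$ over $\mathfrak M$ and a finite set $E\subset\mathfrak M$ containing $1$. The *record* of a position consists of its letter indicators and the numbers $g_{\mathfrak m}$, for all roots $g$ and all $\mathfrak m\in E$. Here $\mathfrak M_0=\mathfrak M$.

An *iterated sum* is a function of a sequence of records $z_1,\dots,z_N$ that is a finite sum of expressions
$$\sum_{i_1<\dots<i_d<N}\Psi(z_{i_1},\dots,z_{i_d},z_N;p).\tag{5}$$
Here $\Psi$ is a polynomial in the record entries. Its coefficients are entire functions of $p$ and of the entries $g_1$ of substituted roots. An iterated sum can be evaluated on any sequence of records, whether or not it comes from a run.

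**Lemma 5.** *For each gate $h$ there is a series $\sum F_{h,\mathfrak m}\mathfrak m$ whose coefficients are iterated sums involving only the roots up to $h$, such that*
$$[\mathfrak m]h(Sw)=F_{h,\mathfrak m}(z_1,\dots,z_N)$$
*whenever those roots are zero or have leading monomials in $E$ at every position of $w$. Conversely, every iterated sum in the records of the run is a gate of an extension.*

*Proof.* Iterated sums are closed under addition, prefix summation, $\partial_p$, and substitution of an entry $g_1$ of the last record. They are closed under multiplication, by splitting according to the relative order of the indices. Together with (1) and Neumann's lemma, this handles all gates except roots. For $g=\rho(h)$, use
$$g=\sum_{\mathfrak m\in E}g_{\mathfrak m}\,\mathfrak m\,\bigl(1+g_{\mathfrak m}^2\,\mathfrak m^2\,h_{\prec\mathfrak m^{-2}}\bigr)^{-1/2}$$
and the binomial series.

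For the converse, split $\Psi$ into monomials, and regard the arguments of each entire coefficient as parameters. Substitute the arguments belonging to $i_1$ and multiply by the polynomial factors belonging to $i_1$. Then sum over strictly earlier positions, which is an accumulator starting at zero minus its current summand. Repeat for $i_2,\dots,i_d$, and finally insert the last record. ∎

The following facts hold for iterated sums, with the last record held fixed.

**(P1)** The value on $U_0V_1^nU_1\cdots V_k^nU_k$ is a polynomial in $n$ for all $n\ge0$. Indeed, grouping the terms of (5) by the copies of the $V_i$ that they meet gives products of binomial coefficients.

**(P2)** Put $\Delta_xc(y)=c(xy)-c(y)$. Any $d+1$ such differences annihilate (5), since each one removes a free index.

**(P3)** Suppose that $Z,Z'$ end in the same record, and that $F(Z'(VZ)^n)=F(Z)$ for all $n\ge1$. Then $F(Z')=F(Z)$. To see this, write $Z=Z_0z$ and $Z'=Z_0'z$, and apply (P1) to $Z_0'(zVZ_0)^nz$.

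**(P4)** Suppose that, on a prefix-closed set of strings, the leading terms of the roots up to $h$ depend only on the last letter. Then each coefficient of $h$ on that set is an iterated sum in the letters alone, by Lemma 5. If this holds for all roots, it also holds for the gates of any extension, even when $\mathfrak M_0$ is only the first factor of $\mathfrak M$. The proof of Lemma 5 applies unchanged, because $g_{\mathfrak m}$ is then a fixed subseries of $g$ for each last letter.

### D.2 Making a leading term constant

A function from a monoid $X$ to a complex vector space has *degree at most $d$* if any $d+1$ differences $\Delta_x$ annihilate it. For such a function, $c(x^ny)=\sum_{l\le d}\binom nl\Delta_x^lc(y)$.

Let $H$ be a series over $\mathfrak M$ whose coefficients are functions of finite degree on $X$. Let $H^x(y)$ be $H(x^ny)$, read as a series over $\mathfrak M\times\mathfrak L$. Since $T$ fixes polynomials, this is the effect on $H$ of pumping $x$.

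**Lemma 6.** *If $H\ne0$, then finitely many steps $H\mapsto H^x$ make its leading coefficient a nonzero constant function. The elements $x$ may be taken from any generating set of $X$. The $\mathfrak M$-component of the leading monomial does not change.*

*Proof.* If the leading coefficient $c$ is not constant, then $\Delta_xc\ne0$ for some generator $x$. Let $l\ge1$ be maximal with $\Delta_x^lc\ne0$. The leading coefficient of $H^x$ is $\Delta_x^lc/l!$, which has smaller degree. Repeat. ∎

### D.3 Main proof

Use three letters $a,b,c$, with $\psi(a)=a$, $\psi(b)=b$ and $\psi(c)=a\bar a$. By Lemma 1, the logit of $\bar a$ minus the logit of $\bar b$ is a gate $o$. Append the root $\rho(o)$.

Starting from the zero state, treat the tests in the order of their roots. Suppose that, from the current state $S$, the leading terms of the earlier tests depend only on the last letter. By (P4) and (P2), Lemma 6 applies to $y\mapsto h(Sy\sigma)$ for the next test $h$ and each letter $\sigma$. Pumping therefore makes its leading term independent of $y$. By Lemma 3, further pumping preserves this.

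We end with an expression $s$ such that $\rho(o)$ vanishes after both or neither of $s\,ac$ and $s\,bc$. By Lemma 4, the same holds with some $s(\mathbf m)$ in place of $s$. Put $u=\psi(s(\mathbf m))$.

Then $o$ is positive after both or neither of $ua\,a\bar a$ and $ub\,a\bar a$. Their matching brackets are $\bar a$ and $\bar b$, respectively. So on one of them, the probability $p_1$ of the matching bracket is at most the probability $p_2$ of the other. The total variation distance there is at least $\frac12(|1-q-p_1|+p_2)\ge\frac12(1-q)$. ∎

## E Proof of Theorem 1

By Lemma 1, the recognizer's output is a gate $o$ of a program over the four brackets. Append $\rho(o)$, so that $o$ is a test. Order the tests by their roots.

### E.1 Settling the tests

A *configuration* $(P,s,\Gamma)$ consists of:

- a state $P$ over a group $\mathfrak M$, obtained from the zero state by pumping finitely many nonempty loops;
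- an expression $s=x_1^\infty\cdots x_r^\infty$ with $r\ge1$ and $x_i\in\{a,b\}$;
- a prefix-closed set $\Gamma$ of stacks such that, for each $y\in\{a,b\}^*$, we have $s(\mathbf m)y\in\Gamma$ for almost all $\mathbf m$.

A *$\Gamma$-walk* or *$\Gamma$-loop* is one that stays in $\Gamma$. A directed edge of $\Gamma$ is *good* for a test $h$ if $h(Pw)$ has the same leading term for all $\Gamma$-walks $w$ ending with that edge. The test is *settled* if the following hold.

**(A)** Every edge of $\Gamma$ is good, and only finitely many leading monomials occur on these edges.

**(B)** For each letter $\sigma$, the leading term of $h(Psy\sigma)$ is the same for all $y$ such that $y\sigma$ is a walk.

We use three moves: replace $P$ by $P\ell^\infty$ for a nonempty $\Gamma$-loop $\ell$; replace $s$ by $sx^\infty$ for $x\in\{a,b\}$; or shrink $\Gamma$ while keeping a configuration.

By Lemma 3, the first move preserves good edges and their leading terms. By (L), it then preserves the leading term of $h(Psy)$ whenever $s(\mathbf m)y$ is a $\Gamma$-walk ending in a good edge for almost all $\mathbf m$. The second move gives a configuration, by the definition of large sets, and it preserves (B) by Lemma 3. Hence settled tests remain settled under all three moves.

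**Lemma 7.** *There is a configuration in which every test is settled.*

*Proof.* Start with the zero state, $s=a^\infty$ and $\Gamma=\{a,b\}^*$. Suppose that the tests before $h$ are settled. By (A), we can choose $E$ so that Lemma 5 applies to $h$ on all $\Gamma$-walks, with records that depend only on edges.

A *pattern* is an expression $R=x_1^\infty\cdots x_i^\infty y$, with $0\le i\le r$ and $y$ a nonempty walk, such that $R(\mathbf m)$ is a $\Gamma$-walk for almost all $\mathbf m$. It is *good* if the last edge of $R(\mathbf m)$ is good for $h$ for almost all $\mathbf m$.

**Step 1: pumping loops.** Let $\mathcal R$ be a set of patterns. For a $\Gamma$-loop $\ell$, let $c_{\mathfrak m}(\ell)$ be the family, indexed by $R\in\mathcal R$, of the germs of
$$\mathbf m\mapsto[\mathfrak m]h(P\,\ell\,R(\mathbf m)).$$
By Lemma 5 and (P2), each $c_{\mathfrak m}$ has finite degree on the monoid of $\Gamma$-loops, and the support is well based. By Lemma 6, after moves of the first kind, one of two cases holds:

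1. all $c_{\mathfrak m}$ vanish;
2. the leading coefficient $c_{\mathfrak m^*}$ is a nonzero constant function of $\ell$.

We claim that in case 1 every $R\in\mathcal R$ is good, and in case 2 every $R$ with a nonzero germ in $c_{\mathfrak m^*}$ is good.

Fix such an $R$. Consider all $\mathfrak m$ in case 1, and all $\mathfrak m\succeq\mathfrak m^*$ in case 2. For every $\Gamma$-loop $\ell$, the difference
$$[\mathfrak m]h(P\ell R(\mathbf m))-[\mathfrak m]h(PR(\mathbf m))\tag{6}$$
has zero germ. So does its second term, except when $\mathfrak m=\mathfrak m^*$.

Whenever $R(\mathbf m)$ is a $\Gamma$-walk, these functions are iterated sums in the records of $R(\mathbf m)$, with the records of $\ell$ as constants. They are therefore gates of extensions. By Lemma 4(b) and (a), they all vanish on a single large set.

Take $\mathbf m$ in that set such that $w=R(\mathbf m)$ is a $\Gamma$-walk and, in case 2, $[\mathfrak m^*]h(Pw)\ne0$. By Lemma 4, almost all $\mathbf m$ qualify. Let $w'$ be another $\Gamma$-walk with the same last edge, and let $v$ empty their common stack. For $n\ge1$, the walk $w'(vw)^n$ is a $\Gamma$-loop followed by $w$. By (6) and (P3), $h(Pw')$ and $h(Pw)$ agree at every monomial under consideration. This proves the claim.

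In particular, taking $\mathcal R=\{R\}$ makes any single pattern good.

**Step 2: the top of the stack.** Treat each $\omega\in\{a,b,a\bar a,b\bar b\}$ in turn. Apply Step 1 to $\mathcal R=\{sy\omega:y\in\{a,b\}^*\}$. In case 1, all these patterns are good and $h(Psy\omega)=0$.

In case 2, consider the series $y\mapsto h(Psy\omega)$ on $\{a,b\}^*$. Its coefficients have finite degree, by (B) for the earlier tests and (P4). By Lemma 4, its leading monomial has $\mathfrak M$-component $\mathfrak m^*$. Lemma 6 extends $s$ to $ss'$ so that the leading term of $h(Pss'y\omega)$ is independent of $y$ and still has component $\mathfrak m^*$.

Fix $y$. By Lemma 4(b), $[\mathfrak m^*]h(Ps\,s'(\mathbf m')\,y\omega)\ne0$ for almost all $\mathbf m'$. For these $\mathbf m'$, the pattern $s\,s'(\mathbf m')y\omega\in\mathcal R$ has a nonzero germ and is good. Thus $ss'y\omega$ is good. Replace $s$ by $ss'$.

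These conclusions survive later moves. After all four choices of $\omega$, every pattern $sy\omega$ is good, and the leading term of $h(Psy\omega)$ depends only on $\omega$. Every nonempty walk ends with the same edge as some $y\omega$, and this remains true after the prefix $s(\mathbf m)$. So (L) gives (B) for $h$.

**Step 3: the path to the top.** Put $s_i=x_1^\infty\cdots x_i^\infty$. For each $1\le i\le r$, use Step 1 to make $s_ix_i$ and $s_ix_i\bar x_i$ good. These expressions, and those below, are patterns because $\Gamma$ is prefix-closed.

By the definition of large sets and (L), the patterns $s_{i-1}x_i^j$ and $s_{i-1}x_i^j\bar x_i$ are now good for all large $j$, with leading monomials independent of $j$. Use Step 1 for the finitely many remaining $j\ge1$.

These patterns and the patterns $sy\omega$ have, in the sense of (L), a finite set $E'$ of leading monomials. Keep in $\Gamma$ only the stacks for which every edge on the path from the root, in both directions, is good, with value zero or leading monomial in $E'$.

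By induction on $i$, the stack $s_i(\mathbf m)$ is kept for almost all $\mathbf m$. Indeed, for fixed $m_i$, the part of its path beyond $s_{i-1}(\mathbf m)$ involves only finitely many good patterns. For the same reason, each $s(\mathbf m)y$ is kept for almost all $\mathbf m$. So we have a configuration, and (A) holds for $h$. ∎

### E.2 Inserting the mismatch

Fix a configuration in which all tests are settled.

**Property (B) holds for all strings.** We use induction on the tests. Given any $y\sigma$, replace each closed bracket $\bar x$ in it by $x^n\bar x$. The result is a walk for $n\ge1$ and is $y\sigma$ for $n=0$. By (P4) and (P1), every coefficient of the test, run from $Ps$, is a polynomial in $n$. The coefficients at and above the leading monomial given by (B) are constant for $n\ge1$, hence also at $n=0$. If (B) gives the value zero, this applies to all coefficients.

**Provisional records.** Put
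$$w_n=a\,b^n\,\bar b\,b\,\bar b^{\,n}\,\bar a.$$
Choose a finite $E$ containing $1$ and the leading monomials of all roots on $\Gamma$-walks from $P$. By (L), we may also include those along $s(\mathbf m)w_0$ for almost all $\mathbf m$. Each edge of $\Gamma$ now has a record. Write $Z(w)$ for the record sequence of a $\Gamma$-walk $w$.

For $s(\mathbf m)\in\Gamma$, let $Z_n(\mathbf m)$ consist of the true records of the run from $P$ on $s(\mathbf m)w_n$, followed by the edge records of the descent from $s(\mathbf m)$ to the root. We will show that, for almost all $\mathbf m$, these descent records are the true ones even when $n=0$.

Call $\mathfrak m$ *relevant* for a test $h$ and an edge if it is at least the leading monomial of $h$ on that edge. If $h$ is zero there, every monomial is relevant.

**Lemma 8.** *There is one large set of $\mathbf m$ on which*
$$F_{h,\mathfrak m}\bigl(Z_0(\mathbf m)Z(w)\bigr)=F_{h,\mathfrak m}\bigl(Z(w)\bigr)\tag{7}$$
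*for every test $h$, every nonempty $\Gamma$-walk $w$, and every $\mathfrak m$ relevant for $h$ and the last edge of $w$.*

*Proof.* Enlarge the program by a copy $g^+(y\sigma)=g(y\sigma\bar\sigma)$ of each gate, where $\bar{\bar\sigma}=\sigma$. The copy of an accumulator is the original plus the copy of its summand. No new accumulator is needed, so $P$ remains admissible. Also add marked versions of $a,b$, which all these gates treat as $a,b$, and write $s$ with marked letters. From $Ps$, the leading term of every root of the enlarged program depends only on the last letter.

Fix $h,w,\mathfrak m$, and put
$$D_n(\mathbf m)=F_{h,\mathfrak m}\bigl(Z_n(\mathbf m)Z(w)\bigr)-F_{h,\mathfrak m}\bigl(Z(w)\bigr).$$
By (A), the descent records are the records of the copies $g^+$ along $s(\mathbf m)$, in reverse order and with each letter replaced by its closed bracket.

Split each sum (5) according to whether its indices lie in the ascent, in $w_n$, in the descent, or in $w$. The records of $w$ are constants. Identify each descent index with the matching ascent position, and split further according to the relative order of all ascent positions, including ties. The marks distinguish ascent positions from those of $w_n$.

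This expresses $D_n(\mathbf m)$ as one iterated sum, independent of $n$ and $\mathbf m$, in the enlarged records of $s(\mathbf m)w_n$. By Lemma 5, there is a gate $g$ of an extension such that
$$D_n(\mathbf m)=g(P\,s(\mathbf m)\,w_n)\qquad\text{whenever }s(\mathbf m)\in\Gamma.$$

For each $n\ge1$ and almost all $\mathbf m$, the sequence $Z_n(\mathbf m)$ is the record sequence of a $\Gamma$-loop. Then $D_n(\mathbf m)=0$ by (A). By Lemma 4(b), $g(Psw_n)=0$ for all $n\ge1$.

By (P4) and (P1), each coefficient of $g(Psw_n)$ is a polynomial in $n\ge0$. Therefore $g(Psw_0)=0$. Lemma 4(a), applied to the enlarged program, now gives $D_0(\mathbf m)=0$ on a large set independent of $h,w,\mathfrak m$. ∎

**The provisional records are true.** Fix $\mathbf m$ as in Lemma 8, such that $E$ also covers the run on $s(\mathbf m)w_0$. Put
$$W=s(\mathbf m)\,a\bar b b\bar a\,\overline{s(\mathbf m)}.$$
Split $Z_0(\mathbf m)=Z'V$, where $Z'$ ends at an edge $e$ of the descent. Let $w$ be a $\Gamma$-walk ending with $e$, and let $v$ empty its stack. For $n\ge1$,
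$$Z'(VZ(w))^n=Z_0(\mathbf m)\,Z\bigl((wv)^{n-1}w\bigr).$$
By (7), (A) and (P3),
$$F_{h,\mathfrak m}(Z')=F_{h,\mathfrak m}(Z(w))\tag{8}$$
for every test $h$ and every $\mathfrak m$ relevant for $h$ and $e$.

Now use induction on the tests in the run from $P$ on $W$. Suppose that the earlier roots have their provisional leading terms throughout the descent. By Lemma 5, the left side of (8) is then the true coefficient of $h$. So $h$ has the leading term assigned to $e$, and so does its root. This holds at every descent position, which completes the induction.

In particular, $o(PW)$ has the same leading term as $o(PW')$, where $W'=s(\mathbf m)\overline{s(\mathbf m)}$ is a loop.

**Return to finite strings.** Let $P$ be obtained by pumping $\ell_1,\dots,\ell_k$. Every string $\ell_1^{n_1}\cdots\ell_k^{n_k}W'$ is a loop, and is accepted by hypothesis. Apply Lemma 4 to the zero state. Part (a) shows that $\rho(o)$ is nonzero on $PW'$, so it is also nonzero on $PW$. Part (b) then shows that
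$$\ell_1^{n_1}\cdots\ell_k^{n_k}\,s(\mathbf m)\;a\bar b b\bar a\;\overline{s(\mathbf m)}$$
is accepted for almost all $(n_1,\dots,n_k)$. This string has the required form. It contains $a\bar b$, so it lies in no $\mathtt{Dyck}_k$. ∎

### E.3 Proof of Corollary 1

The proof above applies to any program, so Lemma 1 gives the first statement.

For JSON, take $\alpha=$ `[` and $\beta=$ `0]`. Map $a,\bar a,b,\bar b$ to `[`, `0],`, `{"k":[` and `0]},`, respectively. Every loop gives a valid document. After a walk, the factor $a\bar b$ produces `[0]}` directly inside an array, which is invalid.

For a positional encoding of period $d$, regard a token together with its position modulo $d$ as a new token. An absolute encoding becomes part of the embedding. A rotary encoding is implemented by entrywise products with embedded sines and cosines. Take $\psi(\sigma)=(\sigma,1)\cdots(\sigma,d)$. This repeats each bracket $d$ times, so it maps loops to loops, while the image of $a\bar b$ still contains a mismatch. ∎
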